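\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\allowdisplaybreaks

\title{A Short Proof of Network Independent Rates\\ in Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Nedi\'c, Olshevsky and Uribe that Push-Sum learning on time-varying directed graphs discards suboptimal hypotheses at a network independent rate. One induction over cuts replaces the convergence theory of matrix products, and one exponential inequality controls the noise. The original constants are recovered for each time, agent and hypothesis. The same argument covers all of these simultaneously, with a logarithmic correction to the transient time. Two examples show that the simultaneous statement is false without a correction.
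\end{abstract}

\section{Introduction}

In distributed non-Bayesian learning, agents combine private observations with the beliefs of their neighbors in order to select the hypothesis that best fits the data of the whole group \cite{jad}. Exponential rates are known for fixed graphs \cite{lal,sha} and for time-varying undirected graphs \cite{fast}. For time-varying directed graphs, Nedi\'c, Olshevsky and Uribe \cite{nou} introduced a rule based on Push-Sum \cite{kem}. They proved that the network affects its transient but not its eventual rate. The survey \cite{tut} describes this line of work.

The proof in \cite{nou} is the only one we know. It compares products of column stochastic matrices with a moving rank-one matrix, carries the errors through the Push-Sum ratio, and applies McDiarmid's inequality. The matrix estimate is imported from \cite{no}, where general graphs require an ergodicity theorem and regular graphs require the separate Lyapunov analysis of \cite{noot}. Lin and Liu \cite{lin} later streamlined the analysis of Push-Sum optimization, but they too use this matrix estimate.

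Our proof does not need the matrix products to converge. We show directly that the bias accumulated in a set of agents is at most a constant times the product of the weights on the two sides of the cut. This treats general and regular graphs together, and gives a smaller offset than \cite{nou}. A one-step use of Jensen's inequality then handles the noise. Beyond elementary probability, we quote only Hoeffding's lemma and Ville's inequality.

Several ideas are borrowed. The linear recursion for log-belief ratios is from \cite{nou}, and Lemma~\ref{weights} is the usual path argument \cite{no} with a tighter count. The cut induction adapts the variance argument for the consensus time of the voter model \cite[Ch.~14]{af}; see \cite{ber} for dynamic graphs. It is also close to the methods of Lov\'asz and Simonovits \cite{ls} and of Morris and Peres \cite{mp}. Weighted sums of convex functions are known Lyapunov functions for averaging \cite{tn}, and \cite{lin} uses the Push-Sum weights in this role. The quadratic case gives consensus times polynomial in the inverse of the smallest weight \cite{nl}. Deriving time-uniform bounds from exponential supermartingales is standard \cite{how}, and has been done for decentralized sensing in \cite{tsi}.

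Section~\ref{problem} gives the model and the theorem. Section~\ref{rates} contains the whole proof, and Section~\ref{conclusions} lists remaining questions. The Appendix contains the two examples, which the proof does not use.

\textit{Notation}: Subscripts denote time and superscripts denote agents. Vectors are bold. For a vector $\bs{x}$ and a set $U$ of agents, $\bs{x}(U)=\sum_{i\in U}x^i$. Inequalities between vectors are entrywise.

\section{Problem Statement and Main Result}\label{problem}

The agents are $V=\{1,\dots,n\}$. At time $k\ge1$, agent $i$ observes a signal $S_k^i$ with distribution $f^i$ on a finite alphabet. The vectors $\bs{S}_1,\bs{S}_2,\dots$ are independent and identically distributed. For each $\theta$ in a set $\Theta$ of $m$ hypotheses, agent $i$ has a probability mass function $l^i(\cdot|\theta)$. The group confidence is
\[
\mathsf{C}(\theta)=-\sum_{i=1}^n D_{KL}\big(f^i\,\|\,l^i(\cdot|\theta)\big).
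\]
Its maximum is $\mathsf{C}^*$ and its set of maximizers is $\Theta^*$. We assume $\Theta^*\ne\Theta$.

Communication follows a deterministic sequence of directed graphs $\mathcal{G}_k=(V,E_k)$, $k\ge0$, with a self-loop at every node. \emph{Step} $k$ uses $\mathcal{G}_k$ and leads from time $k$ to time $k+1$. A \emph{block} is a set of steps $\{rB,\dots,(r+1)B-1\}$ with $r\ge0$ an integer. The sequence is \emph{$B$-strongly connected} if the union of the graphs in each block is strongly connected. A graph is \emph{regular} if all its in-degrees and out-degrees have one common value.

\subsection{Belief Update Rule}

Let $d_k^j$ be the out-degree of $j$ in $\mathcal{G}_k$, counting the self-loop. Put $[A_k]_{ij}=1/d_k^j$ if $(j,i)\in E_k$, and $[A_k]_{ij}=0$ otherwise. Then $A_k$ is column stochastic, its diagonal is positive, and its nonzero entries are at least $1/n$. Starting from $y_0^i=1$ and uniform beliefs $\mu_0^i$, the rule of \cite{nou} is
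\begin{subequations}\label{rule}
\begin{align}
\bs{y}_{k+1}&=A_k\bs{y}_k,\\
\mu_{k+1}^i(\theta)&\propto\Big(l^i(S_{k+1}^i|\theta)\prod_{j=1}^n\mu_k^j(\theta)^{[A_k]_{ij}y_k^j}\Big)^{1/y_{k+1}^i},
\end{align}
\end{subequations}
where each belief is normalized to sum to one over $\Theta$. Note that $\bs{y}_k(V)=n$ for all $k$. As in \cite{nou}, let $\delta=\inf_{k,i}y_k^i$.

\subsection{Main Result}

We keep the constants of \cite[Theorem~1]{nou}. There are two cases:
\begin{itemize}
\item \emph{General case:} $C=4$ and $\lambda=(1-n^{-nB})^{1/B}$.
\item \emph{Regular case} (every $\mathcal{G}_k$ is regular and $B=1$): $C=\sqrt2$ and $\lambda=1-1/(4n^3)$.
\end{itemize}
For $\theta_v\notin\Theta^*$ and $\theta_w\in\Theta^*$, let $\bs{H}=\bs{H}(\theta_v,\theta_w)$ have entries
\[
H^i=D_{KL}\big(f^i\|l^i(\cdot|\theta_v)\big)-D_{KL}\big(f^i\|l^i(\cdot|\theta_w)\big),
\]
and define
\begin{align*}
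\gamma_1^i&=\max_{\theta_v\notin\Theta^*,\ \theta_w\in\Theta^*}\Big\{\frac{2C}{1-\lambda}\|\bs{H}\|_1-H^i\Big\},\\
\gamma_2&=\frac1n\min_{\theta_v\notin\Theta^*}\big(\mathsf{C}^*-\mathsf{C}(\theta_v)\big).
\end{align*}

\begin{theorem}\label{main}
Assume that $\{\mathcal{G}_k\}$ is $B$-strongly connected, and that $l^i(s|\theta)>\alpha>0$ for all $i$, all $\theta$ and all $s$ with $f^i(s)>0$. Then $\delta\ge n^{-nB}$, and $\delta=1$ in the regular case. For $\rho\in(0,1)$ put
\[
N(\rho)=\Big\lceil\frac{8(\log\alpha)^2\log(1/\rho)}{\delta^2\gamma_2^2}+1\Big\rceil .
\]
Under the rule \eqref{rule}, the bound
\begin{equation}\label{bound}
\mu_k^i(\theta_v)\le\exp\Big(-\frac k2\gamma_2+\frac1\delta\gamma_1^i\Big)
\end{equation}
holds in both of the following senses.
\begin{enumerate}
\item[(i)] For each $k\ge N(\rho)$, each $\theta_v\notin\Theta^*$ and each $i\in V$, it holds with probability at least $1-\rho$.
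\item[(ii)] With probability at least $1-\rho$, it holds simultaneously for all $k\ge N\big(\frac{\rho\delta}{nm}\big)$, all $\theta_v\notin\Theta^*$ and all $i\in V$.
\end{enumerate}
\end{theorem}

\begin{rem}
Part (i) is the conclusion reached by the proof in \cite{nou}, which estimates the failure probability for one triple $(k,\theta_v,i)$ at a time. The wording of the theorem there places these quantifiers inside the event while keeping the threshold $N(\rho)$. That literal statement is false, by Proposition~\ref{examples}. Part (ii) repairs it by replacing $\log(1/\rho)$ with $\log(nm/(\rho\delta))$. For $\rho\le\delta/(nm)$, this at most doubles the threshold.
\end{rem}

\section{Convergence Rate Analysis}\label{rates}

We first prove two deterministic lemmas. We then bound the mean of the log-belief ratio, and finally its fluctuation. The assumptions of Theorem~\ref{main} are in force throughout.

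\begin{lemma}\label{weights}
We have $\delta\ge n^{2-nB}$, and $\delta=1$ in the regular case.
\end{lemma}

\begin{proof}
Let $T=nB-1$. For $k<T$, the self-loops give $y_k^i\ge n^{-k}\ge n^{1-T}$. Any $T$ consecutive steps contain $n-1$ blocks. The set reached from a given node never shrinks, and it grows during each block until it equals $V$. So for $k\ge T$ every entry of $A_{k-1}\cdots A_{k-T}$ is at least $n^{-T}$, and $y_k^i\ge n^{-T}\bs{y}_{k-T}(V)=n^{1-T}$. For regular graphs $A_k\bs{1}=\bs{1}$, so $\bs{y}_k=\bs{1}$.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{cut}
Let $n\ge2$, $\bs{x}_0=\bs{0}$ and $\bs{x}_{k+1}=A_k\bs{x}_k+\bs{z}_{k+1}$. Suppose that $\bs{z}_k(V)=0$ and $\bs{z}_k(U)\le b$ for all $k\ge1$ and $U\subseteq V$. Then, with $K=4Bnb/\delta^2$,
\[
\bs{x}_k(U)\le K\,\bs{y}_k(U)\big(n-\bs{y}_k(U)\big)
\]
for all $k\ge0$ and $U\subseteq V$.
\end{lemma}

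\begin{proof}
We use strong induction on $k$. Both sides vanish for $U=\emptyset$ and $U=V$, so fix any other $U$. Call a step \emph{crossing} if its graph has an edge, in either direction, between $U$ and $V\setminus U$. Any other step preserves $\bs{y}(U)$ and raises $\bs{x}(U)$ by at most $b$. Any $2B$ consecutive steps contain a block, and hence a crossing step.

If no step $t<k$ is crossing, then $k<2B$ and $\bs{x}_k(U)\le2Bb\le K\delta^2$. This suffices, since each side of the cut has weight at least $\delta$.

Otherwise let $t<k$ be the last crossing step, so that $k-t\le2B$. Form a random set $W$ by including each node $j$ independently with probability $p_j=\sum_{i\in U}[A_t]_{ij}$, and let $Y=\bs{y}_t(W)$. Then
\[
\bs{y}_k(U)=\E Y,\qquad \bs{x}_k(U)\le\E\,\bs{x}_t(W)+2Bb .
\]
The tail $j$ of a crossing edge also has a self-loop, so $1/n\le p_j\le1-1/n$. Therefore
\[
\operatorname{Var}Y\ge p_j(1-p_j)(y_t^j)^2\ge\frac{\delta^2}{2n}.
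\]
The induction hypothesis at time $t$ now gives
\begin{align*}
\bs{x}_k(U)&\le K\,\E[Y(n-Y)]+2Bb\\
&=K\,(\E Y)(n-\E Y)-K\operatorname{Var}Y+2Bb,
\end{align*}
and $K\operatorname{Var}Y\ge2Bb$ by the choice of $K$.
\end{proof}

Fix $\theta_v\notin\Theta^*$ and $\theta_w\in\Theta^*$, and set
\[
\varphi_k^i=\log\frac{\mu_k^i(\theta_v)}{\mu_k^i(\theta_w)},\qquad
L_k^i=\log\frac{l^i(S_k^i|\theta_v)}{l^i(S_k^i|\theta_w)} .
\]
Then $\varphi_0^i=0$, $|L_k^i|\le\log(1/\alpha)$ and $\E L_k^i=-H^i$. Taking logarithms in \eqref{rule} gives
\begin{equation}\label{linear}
y_{k+1}^i\varphi_{k+1}^i=\sum_{j=1}^n[A_k]_{ij}\,y_k^j\varphi_k^j+L_{k+1}^i .
\end{equation}

\begin{lemma}\label{mean}
For all $k$ and $i$, we have $\E\varphi_k^i\le-k\gamma_2+\gamma_1^i/\delta$.
\end{lemma}

\begin{proof}
Let $h=\bs{H}(V)/n$, so that $h\ge\gamma_2>0$. If $n=1$, then $\E\varphi_k^1=-kh$ and $\gamma_1^1\ge0$, and we are done.

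For $n\ge2$, put $x_k^i=y_k^i(\E\varphi_k^i+kh)$. By \eqref{linear}, this satisfies the recursion of Lemma~\ref{cut} with $\bs{z}_k=h\bs{y}_k-\bs{H}$. Here $\bs{z}_k(V)=0$ and $\bs{z}_k(U)\le\bs{H}(V)-\bs{H}(U)\le\|\bs{H}\|_1$. Taking $U=\{i\}$ in that lemma and dividing by $y_k^i$ yields
\begin{equation}\label{sharp}
\E\varphi_k^i\le-kh+\frac{4Bn^2}{\delta^2}\|\bs{H}\|_1 .
\end{equation}
Since $H^i\le\|\bs{H}\|_1$, it remains to check that
\[
\frac{4Bn^2}{\delta}+1\le\frac{2C}{1-\lambda}.
\]
In the regular case this reads $4n^2+1\le8\sqrt2\,n^3$. In the general case let $Q=n^{nB}\ge4$. The left side is at most $4BQ+1$ by Lemma~\ref{weights}. The right side is at least $8B(Q-1)\ge6BQ$, because
\[
1-\lambda\le\log\frac1\lambda=\frac1B\log\frac{Q}{Q-1}\le\frac1{B(Q-1)} .
\]
\end{proof}

We quote two classical facts. \emph{Hoeffding's lemma} \cite{hoe}: if $|X|\le\sigma$, then $\E e^{\tau(X-\E X)}\le e^{\tau^2\sigma^2/2}$ for all real $\tau$. \emph{Ville's inequality} \cite[Lemma~1]{how}: a nonnegative supermartingale $(X_k)$ satisfies $\mathbb{P}(\exists k:X_k\ge c)\le\E X_0/c$ for all $c>0$.

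\begin{proof}[Theorem~\ref{main}]
Lemma~\ref{weights} gives the claims about $\delta$. Set
\[
\sigma=\frac{\log(1/\alpha)}{\delta},\quad
\tau=\frac{\gamma_2}{2\sigma^2},\quad
\kappa=\frac{\tau^2\sigma^2}{2}=\frac{\gamma_2^2}{8\sigma^2},
\]
so that $k\ge N(\rho)$ implies $e^{k\kappa}\ge1/\rho$. Define
\[
u_k^i=\varphi_k^i-\E\varphi_k^i,\qquad M_k^i=y_k^i\exp(\tau u_k^i-k\kappa).
\]
By \eqref{linear},
\[
u_{k+1}^i=\sum_{j=1}^n\frac{[A_k]_{ij}y_k^j}{y_{k+1}^i}\,u_k^j+\frac{L_{k+1}^i-\E L_{k+1}^i}{y_{k+1}^i}.
\]
The sum is a convex combination. The last term is independent of $\bs{S}_1,\dots,\bs{S}_k$, and $|L_{k+1}^i/y_{k+1}^i|\le\sigma$. Apply Jensen's inequality to the sum and Hoeffding's lemma to the last term. This gives
\begin{equation}\label{super}
\E[\bs{M}_{k+1}\mid\bs{S}_1,\dots,\bs{S}_k]\le A_k\bs{M}_k,\qquad\bs{M}_0=\bs{1}.
\end{equation}

Suppose that \eqref{bound} fails at $(k,i)$. Since $\mu_k^i(\theta_v)\le\exp(\varphi_k^i)$, Lemma~\ref{mean} gives $u_k^i>k\gamma_2/2$. As $\tau\gamma_2/2=2\kappa$, it follows that
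\begin{equation}\label{fail}
M_k^i>y_k^i\,e^{k\kappa}.
\end{equation}

(i) Iterating \eqref{super} gives $\E\bs{M}_k\le\bs{y}_k$. By Markov's inequality, \eqref{fail} has probability at most $e^{-k\kappa}\le\rho$.

(ii) Summing \eqref{super} over the agents shows that $\bs{M}_k(V)$ is a nonnegative supermartingale starting at $n$. If \eqref{fail} holds for some $i$ and some $k\ge N(\frac{\rho\delta}{nm})$, then $\bs{M}_k(V)>\delta e^{k\kappa}\ge nm/\rho$. By Ville's inequality this has probability at most $\rho/m$. A union bound over $\theta_v$ finishes the proof.
\end{proof}

\begin{rem}
By \eqref{sharp}, the offset $\gamma_1^i/\delta$ in \eqref{bound} can be replaced by $4Bn^2\|\bs{H}\|_1/\delta^2$. In the regular case this lowers the coefficient of $\|\bs{H}\|_1$ from order $n^3$ to order $n^2$. In general, the coefficient is polynomial in $n$ and $B$ whenever $1/\delta$ is.
\end{rem}

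\section{Conclusions and Future Work}\label{conclusions}

The network independent rate of Push-Sum learning follows from an inequality on cuts and the one-step estimate \eqref{super}. The examples below show that a simultaneous bound needs a threshold that depends on the number of hypotheses. We have not determined whether the further factor $n/\delta$ inside the logarithm is necessary. Nor have we determined whether the threshold $N(\rho)$ suffices for all agents at once when the time and the hypothesis are fixed. Lemma~\ref{cut} allows arbitrary bounded zero-sum inputs, so it may also be useful for Push-Sum optimization methods.

\section*{Appendix: The Order of the Quantifiers}

Neither the quantifier over hypotheses nor the one over time can be moved inside the probability in Theorem~\ref{main}(i).

\begin{proposition}\label{examples}
There are instances satisfying the assumptions of Theorem~\ref{main}, with independent agents, as follows.
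\begin{enumerate}
\item[(a)] For every $\rho\in(0,1)$, there is an instance with one agent and a time $k\ge N(\rho)$ at which, with probability one, \eqref{bound} fails for some $\theta_v\notin\Theta^*$.
\item[(b)] For some $\rho\in(0,1)$, there is an instance of the regular case with two hypotheses in which the probability that agent $1$ satisfies \eqref{bound} for all $k\ge N(\rho)$ is less than $1-\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $n=1$ we have $\delta=1$, and \eqref{rule} is Bayes' rule. Fix an integer $r\ge33\log(1/\rho)+23$, and let $f$ be uniform on $2r$ symbols. One hypothesis is $f$ itself. For each set $R$ of $r$ symbols, add a hypothesis $\theta_R$ with mass $(1-\eta)/r$ on each symbol in $R$ and $\eta/r$ on each other symbol, where $0<\eta<1/2$. Take $\alpha=\eta/(2r)$. With either choice of $C$ and $\lambda$,
\[
\gamma_2=-\tfrac12\log\big(4\eta(1-\eta)\big),\qquad\gamma_1^1\le11\gamma_2 .
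\]
As $\eta\to0$, the number $m$ stays fixed, $\gamma_2\to\infty$ and $|\log\alpha|/\gamma_2\to2$. So for small $\eta$ we have $N(\rho)\le r$, and at $k=r$ the right side of \eqref{bound} is at most $e^{-\gamma_2/2}<1/m$. However, some $R$ contains all of the first $r$ observations. The hypothesis $\theta_R$ then maximizes the likelihood, so $\mu_r^1(\theta_R)\ge1/m$.

(b) Take the complete graph on $n$ nodes, with $n$ large, and $\Theta=\{\theta_v,\theta_w\}$. Agents $2,\dots,n$ have one-letter alphabets. Agent $1$ has a binary signal with
\[
f^1(1)=l^1(1|\theta_w)=\frac{q}{100},\quad l^1(1|\theta_v)=q,\quad q=n^{-4}.
\]
Take $\alpha=q/200$. We have $H^1/q\to0.99-0.01\log100\in(0.9,1)$. Hence, for large $n$, $\gamma_2\ge0.9n^{-5}$ and $\gamma_1^1\le12/n$. The right side of \eqref{bound} is then below $1/2$ for $i=1$ and all $k\ge2n^5$.

Since $A_k=\bs{1}\bs{1}'/n$, equation \eqref{linear} gives $\varphi_k^1=L_k^1+\frac1n\sum_{t<k}L_t^1$. Also $L_t^1\ge\log(1-q)$ for every $t$. If $S_k^1=1$ and $k\le4n^5$, then for large $n$
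\[
\varphi_k^1\ge\log100+4n^4\log(1-q)>0,
\]
so $\mu_k^1(\theta_v)>1/2$. Thus agent $1$ can satisfy \eqref{bound} for all $k\ge2n^5$ only if $S_k^1=0$ throughout $2n^5\le k\le4n^5$. This has probability at most $(1-q/100)^{2n^5}\le e^{-n/50}$.

Finally, take $\rho=1-n^{-6}$. Then $N(\rho)=O(n^4\log^2n)$. For large $n$ we have both $N(\rho)\le2n^5$ and $e^{-n/50}<1-\rho$.
\end{proof}

\end{document}
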